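# Nine Obstructions to Inductive Inference from Telltale Sets

Claude

*Autonomous unpublished manuscript*

Angluin (1980) proved that an indexed family of nonempty recursive languages is inferrable from positive data exactly when finite "telltale" subsets of its languages can be effectively enumerated, and that their mere existence is not enough. We ask what a family must look like if its telltales exist but cannot be enumerated. We give nine infinite 0–1 matrices and prove that the incidence matrix of any such family contains every finite submatrix of one of them. None of the nine can be left out. This determines all classes defined by forbidden finite submatrices in which the existence of telltales implies inferrability, and gives a decision procedure when finitely many submatrices are forbidden. We also identify the weakest sufficient condition for inference among those that hold for finite families and are preserved by renaming strings and by disjoint sums.

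## 1. INTRODUCTION

In the model of Gold (1967), a machine reads an enumeration of an unknown language and must eventually settle on a correct index for it. Since the machine is shown no counterexamples, it needs some other protection against guessing too large a language. Angluin (1980) located this protection in a *telltale*, a finite subset of a language that lies in no smaller language of the family. She showed that an indexed family is inferrable precisely when telltales can be enumerated from the indices.

This criterion has a combinatorial part, that telltales exist, and a computational part, that they can be found. Theorem 2 of Angluin (1980) constructs by diagonalization a family meeting the first requirement but not the second. We call any such family a *gap family*.

Much subsequent work gives ways of avoiding the computational part. Angluin showed that it may be ignored if inclusion is decidable, or if each string lies in only finitely many languages (finite thickness). Finite thickness was weakened to finite elasticity by Wright (1989) and Motoki, Shinohara, and Wright (1991), and then to the existence of a "pair of finite telltales" for each language by Sato and Umayahara (1992). Telltales also suffice in families of M-finite thickness; see Sato (1995) and Ambainis, Jain, and Sharma (1999). Kapur and Bilardi (1992) study the related problem of obtaining a machine uniformly from a description of the family. Baliga, Case, and Jain (1999) show that the gap disappears if the guesses may be arbitrary grammars and need converge only semantically. Lange, Zeugmann, and Zilles (2008) survey the area. Recent work commonly sets computability aside or assumes an oracle for telltales (Charikar, Pabbaraju, and Tewari, 2025; Mehrotra, Velegkas, Yu, and Zhou, 2026).

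These results describe some places where gap families do not occur. The converse question seems not to have been considered: which finite arrangements of strings and languages does a gap family require? One might expect that a diagonalization could be carried out in endlessly many unrelated ways, or else that Angluin's way is essentially the only one.

We show that there are exactly nine minimal ways. For any class of families defined by forbidding finite submatrices of the incidence matrix, we can therefore say whether the existence of telltales implies inferrability throughout the class. For example, it does so if every two languages differ in at most five strings, and it need not if they may differ in six. We then prove a converse to the theorem of Sato and Umayahara: their condition is the weakest sufficient one that holds for finite families and is preserved by renaming and by disjoint sums.

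Our gap families use Angluin's device of a language that appears to be a proper subset of another until it is given a new string. We combine it with a standard coding of the finiteness problem; Hölzl, Jain, and Stephan (2016) study the logical strength of bounds on telltales. The combinatorial argument builds on the fact that a large set system contains an identity, complemented identity, or triangular matrix (Gravier, Maffray, Renault, and Trotignon, 2004; Balogh and Bollobás, 2005). Describing a property by its minimal hereditary obstructions is a familiar method in graph theory; see Lozin (2016).

## 2. DEFINITIONS

Let $\Sigma$ be a finite nonempty alphabet, and let $s_1,s_2,\ldots$ list $\Sigma^*$ effectively without repetition. For $L\subseteq\Sigma^*$ put $L^{(n)}=L\cap\{s_1,\ldots,s_n\}$, and let $L(w)$ be 1 if $w\in L$ and 0 otherwise. A sequence $K_1,K_2,\ldots$ *converges* to $L$ if, for each $w$, we have $K_k(w)=L(w)$ for all large $k$. Every infinite sequence of languages has a convergent subsequence.

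A *family* is a countable set of nonempty languages. An *indexed family* is a sequence $L_1,L_2,\ldots$ of nonempty languages, repetitions allowed, such that "$w\in L_i$" is decidable from $i$ and $w$. It is *inferrable* if some algorithm, given any enumeration of any $L_i$, produces guesses that converge to an index $j$ with $L_j=L_i$.

A *telltale* for a member $L$ of a family $\mathcal F$ is a finite $T\subseteq L$ such that no $K\in\mathcal F$ satisfies $T\subseteq K\subsetneq L$. We keep Angluin's numbers for the next two conditions, and number our own after her five.

CONDITION 1. *Some effective procedure, given $i$, enumerates a telltale $T_i$ for $L_i$.*

CONDITION 2. *Every language of the family has a telltale.*

THEOREM A (Angluin, 1980, Theorem 1). *An indexed family is inferrable if and only if it satisfies Condition 1.*

Thus a *gap family* is an indexed family that satisfies Condition 2 and is not inferrable.

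A language $L\in\mathcal F$ is *protected* if there is an $n$ such that every $K\in\mathcal F$ with $K^{(n)}=L^{(n)}$ contains $L$. Otherwise it is *exposed*. Being protected is the form in which we use the notion of having a pair of finite telltales, one inside $L$ and one outside, due to Sato and Umayahara (1992). We prove everything we need about it.

The *incidence matrix* of $\mathcal F$ has a row for each $L\in\mathcal F$, a column for each $w\in\Sigma^*$, and entries $L(w)$. When convenient we regard a row of a 0–1 matrix as a set of columns, and a column as a set of rows.

A *configuration* is a finite 0–1 matrix. It *occurs* in a matrix if it is obtained by selecting distinct rows and distinct columns in some order, and it occurs in a family if it occurs in the incidence matrix. A family *omits* a set $\mathcal C$ of configurations if no member of $\mathcal C$ occurs in it. It *exhibits* an infinite matrix $A$ if every configuration that occurs in $A$ occurs in the family.

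We use the finite and infinite forms of Ramsey's theorem for pairs. We let $W_1,W_2,\ldots$ be a standard numbering of the recursively enumerable sets. The set $\{a:W_a\text{ is finite}\}$ is $\Sigma_2$-complete, and hence not recursive in the halting problem (Rogers, 1967).

## 3. CHARACTERIZING CONDITION FOR THE SUFFICIENCY OF TELLTALES

We first define the nine matrices $A_1,\ldots,A_9$. The rows of each are the pairs $r=(a,k)$ of positive integers, ordered lexicographically. There are two columns $x_p$ and $y_p$ for each pair $p=(b,l)$ of positive integers. The last two matrices also have a column $z_b$ for each $b$. We call $a$ the *block* of the row, and $b$ the block of the column. The table states when an entry is 1.

| Matrix | Column $x_p$ | Column $y_p$ | Column $z_b$ |
|---|---|---|---|
| $A_1$ | $r>p$ | $r=p$ | |
| $A_2$ | $r>p$ | $r\le p$ | |
| $A_3$ | $r\ne p$ | $r\le p$ | |
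| $A_4$ | $a\ge b$ and $r\ne p$ | $a>b$ or $r=p$ | |
| $A_5$ | $a=b$ and $r\ne p$ | $r=p$ | |
| $A_6$ | $r\ne p$ | $a\ne b$ or $r=p$ | |
| $A_7$ | $a=b$ and $r\ne p$ | $a\ne b$ or $r=p$ | |
| $A_8$ | $r\ne p$ | $r=p$ | $a=b$ |
| $A_9$ | $r\ne p$ | $r=p$ | $a\ne b$ |

Informally, the rows of a block approach a limit. Row $p$ lacks the string $x_p$ of the limit and has a string $y_p$ outside it. A procedure that has seen $x_p$, but nothing of the row outside the limit, must allow for the row being a proper subset of the limit. Angluin's construction, in which initial segments of an infinite set each receive a string of their own, follows the shape of $A_1$.

CONDITION 6. *A set $\mathcal C$ of configurations satisfies Condition 6 if, for each $t=1,\ldots,9$, some member of $\mathcal C$ occurs in $A_t$.*

THEOREM 1. *For any set $\mathcal C$ of configurations, the following are equivalent.*

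(i) *Every indexed family that omits $\mathcal C$ and satisfies Condition 2 is inferrable.*

(ii) *$\mathcal C$ satisfies Condition 6.*

The proof takes five lemmas. The first is a small extension of the theorem of Sato and Umayahara, which is the case of no exposed languages.

LEMMA 1. *An indexed family that satisfies Condition 2 and has only finitely many exposed languages is inferrable.*

*Proof.* Let $E_1,\ldots,E_m$ be the exposed languages. Choose $n_0$ so that $E_h^{(n_0)}$ is a telltale for $E_h$ for every $h$. The following procedure, which has $n_0$ and indices for the $E_h$ built in, enumerates $T_i$ from $i$.

*Stage 0.* Put the elements of $L_i^{(n_0)}$ into $T_i$. For each $h\le m$, search for a string on which $L_i$ and $E_h$ disagree. If all are found, go to stage 1.

*Stage $n$* ($n\ge1$). Put the elements of $L_i^{(n)}$ into $T_i$. Search for $j$ and $w$ such that $L_j^{(n)}=L_i^{(n)}$ and $w\in L_i-L_j$. If they are found, go to stage $n+1$.

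If $L_i$ is exposed, the procedure remains in stage 0, and $T_i$ is a telltale by the choice of $n_0$. If $L_i$ is protected, the procedure remains forever in some stage $n\ge1$, so $T_i$ is finite and $L_i^{(n)}\subseteq T_i\subseteq L_i$. Any $j$ with $T_i\subseteq L_j\subsetneq L_i$ would make the search of stage $n$ succeed. Hence $T_i$ is again a telltale, and Theorem A applies. ∎

We need a convenient way to verify that a family exhibits $A_t$. Let $A_t(n)$ be the part of $A_t$ in which all coordinates are at most $n$. It suffices, for every $n$, to assign languages to the rows and strings to the columns of $A_t(n)$ so that the entries are correct. The assignment need not be one-to-one. Indeed, no two rows and no two columns of $A_t$ have the same entries, so for large $n$ the assignment is automatically one-to-one on any given finite set of rows and columns.

Say that a sequence of languages $K_1,\ldots,K_m$ *carries* a relation $\rho$ if there are strings $w_1,\ldots,w_m$ such that $w_l\in K_k$ exactly when $k\mathrel\rho l$. The preceding remark gives the following test.

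$(*)$ Suppose a family has arbitrarily long sequences that carry both relations of a fixed pair. If the pair is $(>,=)$, the family exhibits $A_1$. If it is $(>,\le)$, the family exhibits $A_2$. If it is $(\ne,\le)$, the family exhibits $A_3$. By reversing the sequences, the same holds for $(<,=)$, $(<,\ge)$, and $(\ne,\ge)$, respectively.

A *fan* at $L\in\mathcal F$ consists of languages $K_1,K_2,\ldots\in\mathcal F$ converging to $L$, with strings $x_l$ and $y_l$ such that
$$x_l\in K_k\iff k\ne l,\qquad y_l\in K_k\iff k=l.$$

LEMMA 2. *Let $\mathcal F$ satisfy Condition 2 and exhibit none of $A_1,A_2,A_3$.*

(a) *There is a fan at each exposed language.*

(b) *Let a fan at $L$ and arbitrary strings $w_1,w_2,\ldots$ be given. Every infinite set of positive integers has an infinite subset $J$ such that $K_k(w_l)$ has the same value for all distinct $k,l\in J$.*

*Proof.* (a) Let $L$ be exposed. We choose $n_k,K_k,x_k,y_k$ successively. Take $n_k\ge k$ so large that $L^{(n_k)}$ is a telltale for $L$ and all $x_l,y_l$ with $l<k$ are among $s_1,\ldots,s_{n_k}$. Since $L$ is exposed, there are $K_k\in\mathcal F$ with $K_k^{(n_k)}=L^{(n_k)}$ and a string $x_k\in L-K_k$. As $K_k$ contains a telltale for $L$, there is also a string $y_k\in K_k-L$. The $K_k$ converge to $L$, and
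$$x_l\in K_k-K_l\quad\text{and}\quad y_l\in K_l-K_k\qquad\text{whenever }k>l. \tag{1}$$

By Ramsey's theorem, pass to a subsequence on which the pair $(K_k(x_l),K_k(y_l))$ is constant for $k<l$. The subsequence carries $>$ or $\ne$ by means of the $x_l$, and $=$ or $\le$ by means of the $y_l$. Three of the four possibilities are excluded by $(*)$, and the fourth is a fan.

(b) First pass to an infinite subset on which $L(w_l)$ has a constant value $c$. By convergence, we may thin it so that $K_k(w_l)=c$ whenever $k>l$. By Ramsey's theorem, we may thin it again so that $K_k(w_l)$ has a constant value $c'$ whenever $k<l$. Let $J=\{j_1<j_2<\cdots\}$ be the result.

The language $K_{j_{2k}}$ takes on the string $w_{j_{2l+1}}$ the value $c$ if $k>l$, and $c'$ if $k\le l$. If $c\ne c'$, the sequence $K_{j_2},K_{j_4},\ldots$ therefore carries $>$ or $\le$. Being part of a fan, it also carries both $=$ and $\ne$. By $(*)$, $\mathcal F$ would exhibit $A_1$ or $A_3$. Hence $c=c'$. ∎

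LEMMA 3. *A family that satisfies Condition 2 and has infinitely many exposed languages exhibits one of $A_1,\ldots,A_9$.*

*Proof.* We may assume that the family exhibits none of $A_1,A_2,A_3$, so that Lemma 2 applies.

Choose distinct exposed languages $E_1,E_2,\ldots$ converging to a set $E\subseteq\Sigma^*$ and all different from $E$. Let $z_b$ be a string on which $E_b$ and $E$ disagree. Passing to a subsequence, we may suppose that $E(z_b)$ has a constant value $c$, that $E_a(z_b)=c$ for $a>b$, and, by Ramsey's theorem, that $E_a(z_b)$ is constant for $a<b$. Since $E_b(z_b)=1-c$, we have
$$z_b\in E_a\iff a\mathrel\rho b,$$
where $\rho$ is one of $=,\ne,>,\le$. For each $a$, take a fan $(K^a_k,x^a_k,y^a_k)_{k\ge1}$ at $E_a$.

Fix $n\ge2$. Let $N$ be so large that every coloring of the pairs from $\{1,\ldots,N\}$ with 16 colors has a homogeneous set of size $n$. For each ordered pair of distinct $a,b\le N$ in turn, apply Lemma 2(b) to the fan at $E_a$, once with the strings $x^b_l$ and once with the strings $y^b_l$, each time shrinking the index set. We obtain one infinite set $J$ such that, for distinct $a,b\le N$ and distinct $k,l\in J$, the values
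$$K^a_k(x^b_l)\quad\text{and}\quad K^a_k(y^b_l) \tag{2}$$
depend only on $(a,b)$.

Choose pairwise disjoint $n$-element subsets $J_1,\ldots,J_N$ of $J$, with elements so large that $K^a_k$ agrees with $E_a$ on $z_1,\ldots,z_N$ whenever $k\in J_a$. From the fan at $E_a$ retain only the terms indexed by $J_a$, and renumber them $1,\ldots,n$. For $a\ne b$, the values (2) are now independent of $k$ and $l$ without exception.

Color each pair $a<b$ with the two values (2) for $(a,b)$ and the two for $(b,a)$. Retain a homogeneous set of $n$ blocks and renumber it in order. For all $a,b,k,l\le n$ we then have
$$
\begin{aligned}
x^b_l\in K^a_k&\iff a\mathrel\xi b\ \text{ and }\ (a,k)\ne(b,l),\\
y^b_l\in K^a_k&\iff a\mathrel\eta b\ \text{ or }\ (a,k)=(b,l),\\
z_b\in K^a_k&\iff a\mathrel\rho b,
\end{aligned}\tag{3}
$$
where $\xi$ is one of "always," $\ge$, $\le$, $=$, and $\eta$ is one of "never," $>$, $<$, $\ne$. Some pair $(\xi,\eta)$ arises for infinitely many $n$, and hence, by restriction, for every $n$. We claim that the family exhibits the matrix shown for this pair.

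| | $\eta$: never | $\eta$: $>$ | $\eta$: $<$ | $\eta$: $\ne$ |
|---|---|---|---|---|
| $\xi$: always | see below | $A_3$ | $A_3$ | $A_6$ |
| $\xi$: $\ge$ | $A_1$ | $A_4$ | $A_2$ | $A_3$ |
| $\xi$: $\le$ | $A_1$ | $A_2$ | $A_4$ | $A_3$ |
| $\xi$: $=$ | $A_5$ | $A_1$ | $A_1$ | $A_7$ |

For the entries $A_4,\ldots,A_7$, the first two lines of (3) are the definition of the matrix, after reversing the order of the blocks in the case $(\le,<)$.

For the other entries, consider the sequence $K^1_1,\ldots,K^n_1$. It carries $\xi$ by the strings $x^b_2$, and $\xi$ with equality removed by the strings $x^b_1$. It carries $\eta$ by the strings $y^b_2$, and $\eta$ with equality added by the strings $y^b_1$. In each of the ten entries marked $A_1$, $A_2$, or $A_3$, these four relations include a pair that $(*)$ assigns to that matrix.

Finally, let $\xi$ be "always" and $\eta$ be "never." If $\rho$ is $=$ or $\ne$, then (3) defines $A_8$ or $A_9$. Otherwise the same sequence carries $=$, $\ne$, and one of $>$ and $\le$, and $(*)$ gives $A_1$ or $A_3$. ∎

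We turn to the construction of gap families.

LEMMA 4. *Let $L_1,L_2,\ldots$ be an indexed family. Suppose there are recursive functions $g$, from indices to indices, and $\lambda$, from strings to nonnegative integers, with the following property: whenever $W_a$ is finite and nonempty, every telltale for $L_{g(a)}$ contains a string $w$ with $\lambda(w)\ge|W_a|$. Then the family is not inferrable.*

*Proof.* Otherwise Theorem A provides enumerations of telltales $T_i$. With an oracle for the halting problem we can list the finite set $T_{g(a)}$ completely, and compute the maximum $m$ of $\lambda$ on it, taking $m=0$ if it is empty. With the same oracle we can decide whether $|W_a|\le m$. This holds exactly when $W_a$ is finite, so the finiteness problem would be recursive in the halting problem. ∎

LEMMA 5. *For each $t=1,\ldots,9$ there is a gap family $\mathcal H_t$ such that every configuration occurring in $\mathcal H_t$ occurs in $A_t$.*

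*Proof.* Add to each block of $A_t$ a last row $(a,\infty)$, with entries given by the same table. In all nine cases the following hold.

(F1) Row $(a,l)$ contains $y_{(a,l)}$ and not $x_{(a,l)}$. For $l<k\le\infty$, row $(a,k)$ contains $x_{(a,l)}$ and not $y_{(a,l)}$.

(F2) Two rows of the same block agree on the columns of all other blocks and on all $z$ columns.

In particular, on any finite set of columns, row $(a,\infty)$ agrees with row $(a,k)$ for all large $k$.

Put $n_a=2+|W_a|$, which may be infinite. For every $a$, keep the row $(a,\infty)$ and the rows $(a,k)$ for integers $k\le n_a$. Keep the columns $x_{(a,k)}$ for $k\le n_a$, the columns $y_{(a,k)}$ for $k<n_a$, and $z_a$ if it is present.

The kept columns form an infinite recursively enumerable set. Enumerate it without repetition and identify its $m$th member with $s_m$. Each kept row $r$ then determines a language $R_r$, which by (F1) contains $x_{(a,1)}$ or $y_{(a,1)}$, where $a$ is its block. The kept rows are recursively enumerable, and membership can be read from the table. Thus the $R_r$ form an indexed family $\mathcal H_t$. Any configuration occurring in it occurs in $A_t$, since each row $(a,\infty)$ that is used can be replaced by an unused row $(a,k)$ with $k$ large.

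If $W_a$ is finite, (F1) and (F2) give
$$R_{(a,n_a)}=R_{(a,\infty)}-\{x_{(a,n_a)}\}\subsetneq R_{(a,\infty)},$$
because $y_{(a,n_a)}$ was not kept. Every telltale for $R_{(a,\infty)}$ therefore contains $x_{(a,n_a)}$. Let $g(a)$ be an index of $R_{(a,\infty)}$, let $\lambda(x_{(a,k)})=k$, and let $\lambda$ vanish elsewhere. By Lemma 4, $\mathcal H_t$ is not inferrable.

It remains to verify Condition 2. Suppose $R_r$ has no telltale, where $r$ lies in block $a$. For each $j$ choose a kept row $r_j$ with $R_r^{(j)}\subseteq R_{r_j}\subsetneq R_r$. These languages converge to $R_r$, and no row is chosen infinitely often.

There is a kept column on which $r$ disagrees with every row of every block beyond $a+1$:

- for $t=1,2,4$, the column $x_{(a+1,1)}$;
- for $t=3$, the column $y_{(a+1,1)}$;
- for $t=5,7$, one of $x_{(a,1)},x_{(a,2)}$ that $r$ contains;
- for $t=6$, the one of $x_{(a,1)},y_{(a,1)}$ that $r$ does not contain;
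- for $t=8,9$, the column $z_a$.

Hence almost all $r_j$ lie in the first $a+1$ blocks. Passing to a subsequence, we may suppose that $r_j=(b,k_j)$, with $b$ fixed and the $k_j$ finite and increasing. Then $n_b=\infty$, and the limit $R_r$ equals $R_{(b,\infty)}$. But the kept column $y_{(b,k_j)}$ lies in $R_{r_j}-R_{(b,\infty)}$, contrary to $R_{r_j}\subseteq R_r$. ∎

*Proof of Theorem 1.* Suppose $\mathcal C$ satisfies Condition 6. An indexed family that omits $\mathcal C$ exhibits no $A_t$. If it satisfies Condition 2, it has finitely many exposed languages by Lemma 3, and is inferrable by Lemma 1. Conversely, if no member of $\mathcal C$ occurs in some $A_t$, then $\mathcal H_t$ is a gap family that omits $\mathcal C$. ∎

## 4. CONSEQUENCES

COROLLARY 1. *Every gap family exhibits at least one of $A_1,\ldots,A_9$.*

*Proof.* Combine Lemmas 1 and 3. ∎

COROLLARY 2. *Given a finite set $\mathcal C$ of configurations, one can decide whether Condition 2 implies inferrability for all indexed families that omit $\mathcal C$.*

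*Proof.* The entries of $A_t$ depend only on comparisons between first coordinates and between second coordinates. So a configuration with $m$ rows and $n$ columns occurs in $A_t$ if and only if it occurs in $A_t(m+n)$. Condition 6 can thus be tested by a finite search. ∎

Inference from positive data treats members and nonmembers quite differently, so the following symmetry is perhaps unexpected.

COROLLARY 3. *Let $\mathcal C'$ be obtained from $\mathcal C$ by interchanging 0 and 1. Some gap family omits $\mathcal C$ if and only if some gap family omits $\mathcal C'$.*

*Proof.* Interchange 0 and 1, and also the names $x$ and $y$. This exchanges $A_1$ with $A_3$, $A_5$ with $A_6$, and $A_8$ with $A_9$. It fixes $A_2$ and $A_7$. In $A_4$ it reverses the comparisons between blocks, which does not change the configurations that occur. Now apply Theorem 1. ∎

COROLLARY 4. *An indexed family that satisfies Condition 2 and has no infinite set of pairwise incomparable languages is inferrable.*

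*Proof.* The construction of (1) used only Condition 2 and an exposed language, and it yields infinitely many pairwise incomparable languages. So no language is exposed, and Lemma 1 applies. ∎

## 5. EXAMPLES

EXAMPLE 1. Consider the indexed families in which every two languages differ in at most $d$ strings. They are defined by omitting the configurations with two rows and $d+1$ columns whose rows differ in every column.

Rows $(1,1)$ and $(2,1)$ differ in infinitely many columns in $A_1,\ldots,A_7$, and in exactly six columns in $A_8$ and $A_9$. No two rows of $A_8$ differ in more than six. Hence *Condition 2 implies inferrability throughout this class if and only if $d\le5$.*

The positive half is not a case of the theorem of Sato and Umayahara. Take distinct strings $u_1,v_1,u_2,v_2,\ldots$, say $u_k=s_{2k-1}$ and $v_k=s_{2k}$. Let $\mathcal G$ consist of $U=\{u_1,u_2,\ldots\}$ and the languages $(U-\{u_k\})\cup\{v_k\}$. Its members are pairwise incomparable and differ in at most four strings, yet $U$ is exposed. The other members are protected.

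EXAMPLE 2. Let $C$ be the configuration with rows $11,10,01$. It does not occur in $A_1$, since any two columns of $A_1$ are nested or disjoint. It occurs in $A_2$, in columns $x_p,y_q$ with $p<q$. It occurs in each of $A_3,\ldots,A_9$, in columns $x_{(1,1)},x_{(1,2)}$. By the symmetry in Corollary 3, the configuration $C'$ with rows $00,01,10$ occurs in every $A_t$ except $A_3$. Thus there are gap families omitting either one of $C$ and $C'$, but none omitting both.

EXAMPLE 3. For an indexed family of initial segments of a linear ordering of $\Sigma^*$, Condition 2 implies inferrability by Corollary 4. For intervals it need not, even if the ordering is recursive. In $\mathcal H_2$, place the kept columns $y_p$ in order of $p$, followed by the kept columns $x_p$ in order of $p$. Each language
$$R_r=\{y_p:p\ge r\}\cup\{x_p:p<r\}$$
is then an interval.

## 6. MINIMALITY OF THE NINE MATRICES

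We now show that the list in Condition 6 cannot be shortened.

THEOREM 2. *If $s\ne t$, some configuration occurs in $A_s$ but not in $A_t$. Consequently $\mathcal H_t$ exhibits $A_t$ and none of the other eight matrices.*

*Proof.* By the symmetry in Corollary 3, it suffices to consider $t=1,2,4,5,7,8$. A column *halves* a finite set of rows if it contains exactly half of them. The set
$$Q=\{(1,1),(1,2),(2,1),(2,2)\}$$
is halved in every $A_s$: by $x_{(1,3)}$ for $s=1,2,5,7$, by $y_{(1,3)}$ for $s=3,4,6$, and by $z_1$ for $s=8,9$.

(i) $t=1$. Use the configuration $C$ of Example 2.

(ii) $t=2$. The columns of $A_2$ form two chains under inclusion, so no three are pairwise incomparable. In every other matrix, either the three columns $x_{(1,l)}$ or the three columns $y_{(1,l)}$, for $l\le3$, are pairwise incomparable on the rows $(1,1),(1,2),(1,3)$.

(iii) $t=4$. In $A_4$, rows of different blocks are nested, and no column halves four rows of one block. So no column halves four pairwise incomparable rows. In every other matrix the rows of $Q$ are pairwise incomparable, and finitely many columns witness this.

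(iv) $t\in\{5,7,8\}$ and $s\le4$. Among any ten rows there are four in one block or four in distinct blocks, and in $A_t$ no column halves such a set of four. In $A_s$, every four of the rows $(1,1),(2,1),\ldots,(10,1)$ are halved: by some $x_{(b,2)}$ if $s\le2$, and by some $y_{(b,2)}$ if $s=3,4$.

(v) $t=5$ and $s\ge6$. Each column of $A_5$ lies within one block, so four rows that lie in a common column are never halved. In $A_s$ the set $Q$ lies in a common column, namely $y_{(3,1)}$ for $s=6,7$, and $x_{(3,1)}$ for $s=8,9$.

(vi) $t=7$ and $s\in\{5,6,8,9\}$. In $A_s$ the six rows $(a,k)$ with $a\le2$ and $k\le3$ are halved by a column. Moreover, each of them is singled out by a column, in which it differs from the other five.

In $A_7$, every column or its complement is a *punctured block*, that is, a block with one row removed. If six rows are halved, some block $B$ therefore contains three or four of them. Let $r$ be one of these. To single out $r$, a punctured block would have to meet the six rows in just $r$, or in just the other five. In either case it would be obtained from $B$. But then it contains two, three, or four of the six rows, a contradiction.

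(vii) $t=8$ and $s\in\{5,6,7,9\}$. A column of $A_8$ with at least two 0's and two 1's is a $z$ column, and distinct $z$ columns are disjoint. In $A_s$ there are two intersecting columns that each have at least two 0's and two 1's: $x_{(1,1)},x_{(1,2)}$ for $s=5,7$; $y_{(1,1)},y_{(1,2)}$ for $s=6$; and $z_1,z_2$ for $s=9$. Finitely many rows witness this.

This proves the first assertion. By Lemma 5, $\mathcal H_t$ therefore exhibits no $A_s$ with $s\ne t$. By Corollary 1 it must exhibit $A_t$. ∎

Thus, if we associate with each gap family the set of configurations occurring in it, exactly nine of the resulting sets are minimal under inclusion, and each of the others contains one of these.

## 7. CONDITIONS PRESERVED BY SUMS

Finite thickness and its successors forbid no configuration, since they hold for all finite families. We now determine how far conditions of this second kind can be weakened.

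Two families are *isomorphic* if some bijection between their unions carries the languages of one onto those of the other. A *sum* of families $\mathcal F_1,\mathcal F_2,\ldots$ is their union, provided that languages from different $\mathcal F_a$ are disjoint. A property of families is *additive* if it holds for all finite families and is preserved by isomorphism and by countable sums. It is *sufficient* if every indexed family that has it is inferrable. Finite thickness is additive and sufficient, while Condition 2 is additive but not sufficient.

CONDITION 7. *Every language of the family is protected.*

THEOREM 3. *Condition 7 is additive and sufficient. Every indexed family that has some additive sufficient property satisfies Condition 7.*

*Proof.* A language $L$ is protected exactly when there is a finite set $D$ such that every language of the family agreeing with $L$ on $D$ contains $L$. We may take $D$ inside the union of the family, which gives invariance under isomorphism. We may include a string of $L$ in $D$, which gives preservation under sums. In a finite family, we may take $D$ to distinguish all the languages. Finally, $L\cap D$ is a telltale for $L$, so Condition 7 is sufficient by Lemma 1.

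Now let $L_1,L_2,\ldots$ be an indexed family that has an additive property $P$ and an exposed language, which we may take to be $L_1$. We show that $P$ is not sufficient. We first construct increasing finite sets $D_k$ of strings and $I_k$ of indices.

*Stage 0.* Let $D_0$ consist of the first string of $L_1$, and let $I_0=\{1\}$.

*Stage $k$* ($k\ge1$). Let $D$ consist of $D_{k-1}$, the string $s_k$, and the first string of $L_k$. Search for $j_k$ and $u_k$ such that $L_{j_k}$ agrees with $L_1$ on $D$ and $u_k\in L_1-L_{j_k}$. Put $D_k=D\cup\{u_k\}$ and $I_k=I_{k-1}\cup\{k,j_k\}$.

Each search succeeds because $L_1$ is exposed. Every $L_j$ with $j\in I_k$ meets $D_k$. Let $\lambda(w)$ be the least $k$ with $w\in D_k$. This is a recursive function, and $\lambda(u_k)=k$ because $u_k\notin D$. Let $D_\infty=\Sigma^*$, and let $I_\infty$ be the set of all indices.

Put $m_a=|W_a|$. The pairs $(a,w)$ with $w\in D_{m_a}$ form an infinite recursively enumerable set, which we identify with $\Sigma^*$ as in Lemma 5. For each $a$ and each $j\in I_{m_a}$, let
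$$R_{a,j}=\{(a,w):w\in L_j\cap D_{m_a}\}.$$
The admissible pairs $(a,j)$ are recursively enumerable, so these languages form an indexed family. It is a sum over $a$. The $a$th summand is isomorphic to the original family if $W_a$ is infinite, and is finite otherwise. Hence the new family has $P$.

If $m_a=k$ is finite and positive, then
$$R_{a,j_k}=R_{a,1}-\{(a,u_k)\}\subsetneq R_{a,1},$$
so every telltale for $R_{a,1}$ contains $(a,u_k)$. Apply Lemma 4, giving $(a,w)$ the value $\lambda(w)$. The new family is not inferrable, so $P$ is not sufficient. ∎

Neither the requirement on sums nor the one on finite families can be dropped. The hypothesis of Lemma 1 is sufficient, is invariant under isomorphism, and holds for finite families. The property that the languages are pairwise incomparable is sufficient, since the empty set is then a telltale, and is preserved by isomorphism and sums. The family $\mathcal G$ of Example 1 has both properties and fails Condition 7.

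## 8. REMARKS

Theorem 1 classifies classes of families, and an individual family may exhibit all nine matrices and still be inferrable. For instance, every configuration occurs in the family of Example 4 of Angluin (1980), whose members are the sets of multiples of finitely many primes.

Angluin's paper contains two further separations, concerning telltales produced by a halting procedure and conservative inference. We have not determined which configurations those require. Our arguments also use decidable membership, and we do not know whether there is a finite list of obstructions for families of recursively enumerable languages.
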